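# The optimal number of NUFFTs for common non-stationary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kielstra and Lindsey multiply by a non-stationary kernel matrix by weighting the input in $r$ ways, applying $r$ non-uniform fast Fourier transforms (NUFFTs), mixing the results at each frequency, and transforming back. For isotropic kernels whose length scale varies by a factor $\kappa$, they take $r=O(\kappa\log(1/\epsilon))$. We determine the least $r$ with which any scheme of this form attains entrywise accuracy $\epsilon$, in the worst case over smooth scale functions and domains. As $\epsilon\to0$ it is asymptotic to $\gamma\log(1/\epsilon)$. The explicit constant $\gamma$ grows like $\frac{2}{\pi^2}\log\kappa$ for every Matérn kernel and like $\frac{4}{\pi^2}\log\kappa$ for the squared exponential. For anisotropic kernels with $d,\kappa\ge2$, and $\epsilon$ below a fixed power of $1/\kappa$, the answer is $\Theta(\kappa^{d-1}\log^d(1/\epsilon))$. The lower bounds allow arbitrary data-dependent weights and arbitrarily large Fourier grids. For Matérn and squared exponential kernels we also construct a single smooth scale function that requires $\log^{1-o(1)}(1/\epsilon)$ transforms, whereas an analytic scale function of one coordinate requires only $O(\sqrt{\log(1/\epsilon)})$.

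## 1 Introduction

Gaussian process regression at points $x_1,\dots,x_N\in\mathbb R^d$ requires linear solves involving the kernel matrix $\mathbf K=(\mathcal K(x_i,x_j))$. For large $N$ these are often performed iteratively, so that the cost is governed by the product $\mathbf K\alpha$. When $\mathcal K$ is stationary, the equispaced Fourier method [2, 3] computes this product with one NUFFT of type 1 and one of type 2.

Kielstra and Lindsey [1] extended the method to the isotropic kernels of Paciorek and Schervish [4], in which the length scale $\sigma(x)$ depends on position. Their algorithm can be viewed as applying a kernel of the form

$$\tilde{\mathcal K}(x,y)=\sum_{i,j=1}^r a_i(x)\,S_{ij}(x-y)\,b_j(y).\tag{1.1}$$

Each weight $b_j$ costs a type 1 NUFFT, each weight $a_i$ costs a type 2 NUFFT, and $S$ acts as an $r\times r$ matrix at each frequency. We call $r$ the number of *channels*. In [1] the weights come from Chebyshev interpolation in the value of $\sigma(x)$. This gives $r=O(\kappa\log(1/\epsilon))$, where $\kappa=\sigma_{\max}/\sigma_{\min}$, and that paper notes that $\kappa\approx100$ can occur in geographical models.

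We ask how small $r$ can be when $a$, $S$ and $b$ are chosen freely. Theorem 9 gives the worst-case answer as $\epsilon\to0$. For isotropic kernels the factor $\kappa$ can be reduced to a multiple of $\log\kappa$, and we find the exact constant in the Matérn and squared exponential cases. For anisotropic kernels, which [1] does not treat, the method still works. In dimension $d\ge2$, however, it needs on the order of $\kappa^{d-1}\log^d(1/\epsilon)$ channels.

The closest lower bounds that we know concern *one-sided* expansions $\sum_jS_j(x-y)b_j(y)$, studied by Escande and Weiss [5]; see also [6]. These are low-rank approximations of $(h,y)\mapsto\mathcal K(y+h,y)$, so their error is governed by singular values. Separable expansions in a correlation length [7] are likewise a question of rank. That reasoning does not apply to (1.1), which contains $r^2$ convolutions. The extra freedom is real: by Theorem 10, an analytic scale function of one coordinate admits error $O(e^{-cr^2})$.

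Our main step shows that this freedom is useless in the worst case. Up to factors of order $r^2$, the best error of (1.1) equals a Kolmogorov width, and interpolation by value attains it. To prove this we place $O(r^9)$ points so that their differences repeat often, assign the scales at random, and count sign patterns. The same construction gives a single smooth scale function that is hard at all accuracies.

Counting sign patterns to prove lower bounds goes back to Warren [11] and to Alon, Frankl and Rödl [13]. We combine it with the maximal volume principle of Goreinov and Tyrtyshnikov [14]. The isotropic widths are then computed with established tools, namely Zolotarev interpolation [8, 9] and an eigenvalue theorem of Widom [10]. The anisotropic widths need a separate argument.

Our lower bounds count transforms, not arithmetic operations. They do not cover algorithms that add a near-field correction, move the points, or apply convolutions and weights in several alternating layers.

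### 1.1 Outline

Section 2 defines the kernels and the channel count, and Section 3 constructs the approximation. Section 4 presents the error analysis and the main theorems. Section 5 evaluates the constants. Appendix A is a glossary, and Appendix B states the results that we cite. The lemmas are proved in Appendix C and the theorems in Appendix D.

## 2 Preliminaries

A *profile* is a function $\varphi(t)=\int e^{-t^2v^2}\,d\mu(v)$, where $\mu$ is a probability measure on $[0,\infty)$. The main examples are the squared exponential $e^{-t^2/2}$ and, for $\nu>0$, the Matérn profile

$$\varphi_\nu(t)=\frac{(\sqrt{2\nu}\,t)^\nu K_\nu(\sqrt{2\nu}\,t)}{2^{\nu-1}\Gamma(\nu)}=\frac1{\Gamma(\nu)}\int_0^\infty v^{\nu-1}e^{-v}e^{-\nu t^2/(2v)}\,dv.\tag{2.1}$$

For positive definite $d\times d$ matrices $A,B$ and $h\in\mathbb R^d$, let

$$k(A,B,h)=\frac{2^{d/2}|A|^{1/4}|B|^{1/4}}{|A+B|^{1/2}}\;\varphi\Big(\sqrt{h^\top(A+B)^{-1}h}\Big),$$

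where $|A|$ is the determinant. A matrix field $\Sigma$ defines the kernel $\mathcal K(x,y)=k(\Sigma(x),\Sigma(y),x-y)$, which has unit diagonal. A vertical scale $w(x)w(y)$ can be absorbed into the weights of (1.1). Our errors are then relative to the product of the two prior standard deviations.

Gaussian integration gives

$$k(A,B,h)=\Big(\frac2\pi\Big)^{d/2}|A|^{1/4}|B|^{1/4}\iint e^{-\xi^\top A\xi}\,e^{-\xi^\top B\xi}\,e^{2iv\,\xi\cdot h}\,d\xi\,d\mu(v).\tag{2.2}$$

Hence $k(A,B,x-y)$ is a positive semidefinite kernel in the pairs $(A,x)$ and $(B,y)$, and $|k|\le1$.

We choose units in which $\sigma_{\min}=1$. The field $\Sigma$ takes values in a set $\mathcal A$, which is one of

$$\mathcal A^{\rm iso}_\kappa=\{sI:1\le s\le\kappa^2\},\qquad\mathcal A^{\rm an}_\kappa=\{A:I\preceq A\preceq\kappa^2I\}.$$

The first is the setting of [1], where $\Sigma(x)=\sigma^2(x)I$.

**Definition 1.** An *$r$-channel kernel* is a function $a(x)^\top S(x-y)\,b(y)$, where $a,b:\mathbb R^d\to\mathbb C^r$ and $S:\mathbb R^d\to\mathbb C^{r\times r}$ are arbitrary. Let $\Omega$ be a compact box with nonempty interior.

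- $R_\Omega(\Sigma,\epsilon)$ is the least $r$ such that some $r$-channel kernel is uniformly within $\epsilon$ of $\mathcal K$ on $\Omega\times\Omega$.
- $R_\Omega(\epsilon)$ is the supremum of $R_\Omega(\Sigma,\epsilon)$ over all $C^\infty$ fields $\Sigma:\mathbb R^d\to\mathcal A$.
- $R(\epsilon)$ is the supremum of $R_\Omega(\epsilon)$ over all boxes.

Thus $R(\epsilon)$ is the best bound that does not depend on the ratio of the domain size to $\sigma_{\min}$. The interpolation estimate [1, Lemma 6] is also independent of that ratio.

Finally, let $\mathsf K(q)=\int_0^{\pi/2}(1-q^2\sin^2t)^{-1/2}dt$, and put

$$\gamma(q)=\frac{\mathsf K(\sqrt{1-q^2})}{\pi\,\mathsf K(q)},\qquad 0<q<1.$$

As $q\to0$ we have $\gamma(q)=\frac2{\pi^2}\log\frac4q+O(q^2)$. Our constants are

$$\gamma_{\rm SE}=\gamma\Big(\frac2{1+\kappa^2}\Big),\qquad\gamma_{\rm M}=\gamma\Big(\sqrt{\frac2{1+\kappa^2}}\Big),\qquad\gamma_0=\gamma\Big(\frac{2\kappa}{1+\kappa^2}\Big).\tag{2.3}$$

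## 3 Approximation of the kernel

View $k$ as an infinite matrix with rows indexed by $A\in\mathcal A$ and columns indexed by $(B,h)\in\mathcal A\times\mathbb R^d$.

**Definition 2.** The Kolmogorov width of the columns is

$$D_r=\inf_V\ \sup_{B,h}\ \inf_{f\in V}\|k(\cdot,B,h)-f\|_\infty,$$

where $V$ ranges over complex subspaces of $C(\mathcal A)$ of dimension at most $r$. The width $D_r^0\le D_r$ is defined in the same way using only the columns with $h=0$.

Any good subspace yields a scheme that interpolates in the value of $\Sigma$.

**Lemma 3.** *Let $\delta>D_r$. There are nodes $A_1,\dots,A_r\in\mathcal A$ and functions $P_1,\dots,P_r\in C(\mathcal A)$, bounded by $1$, with the following property. For every field $\Sigma:\mathbb R^d\to\mathcal A$, the kernel*

$$\tilde{\mathcal K}(x,y)=\sum_{i,j=1}^rP_i(\Sigma(x))\;k(A_i,A_j,x-y)\;\overline{P_j(\Sigma(y))}\tag{3.1}$$

*is positive semidefinite and satisfies $|\mathcal K-\tilde{\mathcal K}|\le(r+1)^2\delta$ everywhere.*

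The proof is given in Appendix C, as are those of the lemmas below.

For the Matérn and squared exponential profiles, each $k(A_i,A_j,\cdot)$ is a stationary kernel of the same type, with an explicit spectral density. On a box, we can sample these densities on a common equispaced grid as in [2, 3], fine enough that each has error at most $\epsilon/r^2$. This adds at most $\epsilon$ to the total error and preserves positive semidefiniteness. A product with (3.1) then costs $r$ NUFFTs of each type and one $r\times r$ multiplication per frequency. No quadrature over the mixture (2.1) is needed.

## 4 Error analysis

We show that (3.1) is essentially optimal, and compute its rate, in three stages:

1. bounding the error of every $r$-channel kernel from below by the width,
2. computing the width in the isotropic case, and
3. estimating the width in the anisotropic case.

### 4.1 Stage (1)

The following statement about matrices is the core of the argument. We write $[n]=\{1,\dots,n\}$, and $\mathrm{sv}_j$ denotes the $j$-th largest singular value.

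**Lemma 4.** *Let $1\le r<n\le2r$, $U=200r^4$ and $T=rU$. Let $Z^1,\dots,Z^U$ be $n\times n$ matrices with $\mathrm{sv}_{r+1}(Z^u)\ge\beta>0$. Then there is a labelling $\iota:[T]\times[U]\to[n]$ such that*

$$\max_{t\in[T],\,u\in[U],\,j\in[n]}\big|a_{tu}^\top S_{uj}\,b_{tj}-Z^u_{\iota(t,u),\,j}\big|\ge\frac\beta n\tag{4.1}$$

*for all choices of $a_{tu},b_{tj}\in\mathbb C^r$ and $S_{uj}\in\mathbb C^{r\times r}$.*

We apply this to points $x_{tu}$ and $y_{tj}$ whose differences $x_{tu}-y_{tj}$ do not depend on $t$. The label $\iota(t,u)$ selects the value of $\Sigma$ at $x_{tu}$.

**Lemma 5.** *For every $r\ge1$ there are a smooth field $\Sigma:\mathbb R^d\to\mathcal A$ and a set of $O(r^9)$ points on which every $r$-channel kernel has entrywise error at least*

$$\frac{D_r}{2(r+1)^2}.$$

*If $D_r$ is replaced by $D_r^0$, the points can be placed in any prescribed box.*

Since $\|\mathbf K\|_2\le N=O(r^9)$ on this set, the relative error in the spectral norm is also at least a constant times $r^{-11}D_r$ (respectively $r^{-11}D^0_r$).

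### 4.2 Stage (2)

**Lemma 6.** *Let $\mathcal A=\mathcal A_\kappa^{\rm iso}$ with $\kappa>1$. As $r\to\infty$, every profile satisfies*

$$e^{-r/\gamma_0-o(r)}\le D_r^0\le D_r\le e^{-r/\gamma_{\rm SE}+o(r)}.$$

*For the squared exponential, $D_r=e^{-r/\gamma_{\rm SE}+o(r)}$. For every Matérn profile, $D_r=e^{-r/\gamma_{\rm M}+o(r)}$.*

The rougher kernel has the faster rate. The reason is that $\varphi_\nu$ stays bounded on every ray with $|\arg t|<\pi/2$, while the Gaussian grows once $|\arg t|$ passes $\pi/4$.

### 4.3 Stage (3)

In this stage $\mathcal A=\mathcal A_\kappa^{\rm an}$ with $d\ge2$ and $\kappa\ge2$. The profile is arbitrary, $n\ge1$ is an integer, and the positive constants $c,C$ depend only on $d$.

**Lemma 7.** *If $r\ge C\kappa^{d-1}n^d$, then $D_r\le C\kappa^{1+d/2}\,n\,e^{-n}$.*

Although $\mathcal A$ has dimension $d(d+1)/2$, the exponent of $n$ is only $d$. This is because (2.2) builds every column from the functions $A\mapsto e^{-\xi^\top A\xi}$, which are indexed by $\xi\in\mathbb R^d$. The columns with $h=0$ already give a matching lower bound.

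**Lemma 8.** *If $r<c\,\kappa^{d-1}n^d$, then $D_r^0\ge\kappa^{-2(d+1)}e^{-Cn}$.*

### 4.4 Synthesizing the bounds

Write $L=\log(1/\epsilon)$.

**Theorem 9.** *In (a) and (b), let $\mathcal A=\mathcal A_\kappa^{\rm iso}$, fix $d\ge1$, $\kappa>1$ and the profile, and let $\epsilon\to0$.*

*(a) For every Matérn profile, $R(\epsilon)=(\gamma_{\rm M}+o(1))L$. For the squared exponential, $R(\epsilon)=(\gamma_{\rm SE}+o(1))L$.*

*(b) For every profile and every fixed box $\Omega$,*

$$(\gamma_0-o(1))L\le R_\Omega(\epsilon)\le R(\epsilon)\le(\gamma_{\rm SE}+o(1))L.$$

*(c) Let $\mathcal A=\mathcal A_\kappa^{\rm an}$ with $d\ge2$ and $\kappa\ge2$. There is a constant $C$, depending only on $d$, such that for every profile, every box $\Omega$ and every $\epsilon\le\kappa^{-C}$,*

$$C^{-1}\kappa^{d-1}L^d\le R_\Omega(\epsilon)\le R(\epsilon)\le C\kappa^{d-1}L^d.$$

*All the upper bounds are attained by positive semidefinite kernels of the form (3.1).*

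Both $\gamma_0$ and $\gamma_{\rm M}$ equal $\frac2{\pi^2}\log\kappa+O(1)$ for large $\kappa$. For Matérn kernels, therefore, this leading term is optimal even on a fixed box.

The hard field in Theorem 9 depends on $\epsilon$ and oscillates rapidly. The next theorem concerns a single scale function, fixed before the accuracy is chosen.

**Theorem 10.** *Fix a box $\Omega$, a ratio $\kappa>1$, and a Matérn or squared exponential profile. Consider fields $\Sigma=\sigma^2I$ in which $\sigma\in[1,\kappa]$ depends only on the first coordinate, and let $\epsilon\to0$.*

*(a) If $\sigma$ is real analytic on $\Omega$, then $R_\Omega(\Sigma,\epsilon)=O(\sqrt L)$.*

*(b) There are a $C^\infty$ function $\sigma$ and $c>0$ such that $R_\Omega(\Sigma,\epsilon)\ge cL/\log^2L$ for all small $\epsilon$.*

Both theorems are proved in Appendix D. Theorem 10(a) concerns the channel count only. We make no claim about the positivity, stability or grid size of that construction.

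## 5 Numerical values

The table lists the number of channels per unit of $\log(1/\epsilon)$ in the limit $\epsilon\to0$. The second column is $1/\log\frac{\kappa+1}{\kappa-1}$, the rate guaranteed by [1, Lemma 6]. The other columns evaluate (2.3). They are not experimental measurements.

| $\kappa$ | Bound in [1] | $\gamma_{\rm SE}$ | $\gamma_{\rm M}$ | $\gamma_0$ |
|---|---|---|---|---|
| 3 | 1.443 | 0.605 | 0.433 | 0.363 |
| 10 | 4.983 | 1.076 | 0.677 | 0.607 |
| 100 | 49.998 | 2.007 | 1.144 | 1.074 |

For a Matérn kernel with $\kappa=100$, the asymptotic bound of [1] can thus be improved by a factor of about 44. Even on a fixed box, no scheme of the form (1.1) improves it by a factor of 47 in the worst case.

# Appendices

## A Glossary of notation

| Terms | Meaning |
|---|---|
| $k(A,B,h)$ | Correlation at lag $h$ between points with local matrices $A$ and $B$ |
| $\mathcal A$, $\kappa$ | Set of allowed local matrices; ratio of extreme length scales |
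| $r$ | Number of channels, equal to $N_\sigma+1$ in [1] |
| $R_\Omega(\Sigma,\epsilon)$, $R_\Omega(\epsilon)$, $R(\epsilon)$ | Channel counts (Definition 1) |
| $D_r$, $D_r^0$ | Widths of all columns and of the zero-lag columns (Definition 2) |
| $\gamma_{\rm SE}$, $\gamma_{\rm M}$, $\gamma_0$ | Constants defined in (2.3) |
| $L$ | $\log(1/\epsilon)$ |

## B Background

**(B1) Sign patterns** [11, 12]. A list of $m\ge p$ real polynomials of degree at most $D$ in $p$ variables takes at most $(8eDm/p)^p$ sign patterns in $\{-,0,+\}^m$.

**(B2) Chebyshev interpolation** [15, Theorems 8.2 and 15.2]. Suppose $f$ is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho>1$ for an interval. Then its Chebyshev interpolant of degree $n$ has error at most $4M\varrho^{-n}/(\varrho-1)$. The Lebesgue constant is $O(\log(n+1))$.

**(B3) Zolotarev's function** [8, Section 3]. For $0<q<1$ there are distinct $z_1,\dots,z_r\in[q,1]$ such that $\Phi(z)=\prod_j\frac{z-z_j}{z+z_j}$ satisfies $|\Phi|\le2e^{-r/\gamma(q)}$ on $[q,1]$.

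**(B4) Widom's theorem** [10, Theorem II]; see also [16, equation (7)]. Let $J$ be an interval of length $\ell$, let $b>0$, and put $\hat f(\xi)=\int_Jf(u)e^{i\xi u}du$. The eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ of the form $\int\operatorname{sech}(b\xi)|\hat f(\xi)|^2d\xi$ on $L^2(J)$ satisfy

$$\log(1/\Lambda_m)\sim m\Big/\gamma\Big(\operatorname{sech}\frac{\pi\ell}{2b}\Big).$$

Any $m$ homogeneous linear conditions are met by some unit vector $f$ on which the form is at least $\Lambda_{m+1}$.

**(B5) The Harish-Chandra–Itzykson–Zuber formula** [17]. Let $\Delta$ be the Vandermonde product and $dW$ the Haar probability measure on the unitary group. For $\alpha,\beta\in\mathbb R^n$,

$$\det(e^{\alpha_i\beta_j})=\frac{\Delta(\alpha)\Delta(\beta)}{\prod_{j<n}j!}\int e^{\operatorname{tr}(\operatorname{diag}(\alpha)\,W\operatorname{diag}(\beta)\,W^*)}\,dW.$$

## C Proofs of technical lemmata

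### Proof of Lemma 3

Choose $V$ of dimension $r$ within distance $\delta$ of every column. Choose nodes $A_1,\dots,A_r$ that maximize the modulus of the collocation determinant of a basis of $V$. By Cramer's rule, the Lagrange basis $P_1,\dots,P_r$ is bounded by $1$. Interpolation therefore has norm at most $r$, and

$$\Big|k(A,B,h)-\sum_iP_i(A)\,k(A_i,B,h)\Big|\le(r+1)\delta.$$

Since $k$ is real and symmetric in $A$ and $B$, we also have

$$\Big|k(A_i,B,h)-\sum_jk(A_i,A_j,h)\,\overline{P_j(B)}\Big|\le(r+1)\delta.$$

The total error is at most $(r+1)\delta+r(r+1)\delta=(r+1)^2\delta$. Positive semidefiniteness follows from (2.2). ∎

### Proof of Lemma 4

Call a labelling *realizable* if the maximum in (4.1) is less than $\beta/n$ for some $a,S,b$. We show that fewer than $n^{TU}$ labellings are realizable.

Treat the real and imaginary parts of the entries of all $S_{uj}$ and $b_{tj}$ as variables. Their number is

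$$p=2nUr^2+2nTr=4nr^2U.$$

The vectors $a_{tu}$ are too numerous to be counted in this way, so we eliminate them.

Let $G_{tu}$ be the $r\times n$ matrix whose $j$-th column is $S_{uj}b_{tj}$. Let $g_{tu}$ be the Gram determinant of its rows, and let $g_{tui}$ be the Gram determinant of those rows together with row $i$ of $Z^u$. These are real polynomials of degree at most $4r$. When $g_{tu}>0$, the ratio $g_{tui}/g_{tu}$ is the squared distance from row $i$ of $Z^u$ to the row space of $G_{tu}$. Define

$$Q_{tui}=g_{tui}-\frac{\beta^2}{n}\,g_{tu}.$$

Suppose that $a,S,b$ realize $\iota$. No $g_{tu}$ vanishes identically, and realizing $\iota$ is an open condition. After a perturbation we may therefore assume that all $g_{tu}>0$. For each $(t,u)$ we then have two facts.

- $Q_{tui}<0$ for $i=\iota(t,u)$. Indeed, $a_{tu}^\top G_{tu}$ lies in the row space, and its squared distance from this row of $Z^u$ is less than $n(\beta/n)^2$.
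- $Q_{tui}\ge0$ for at least one $i$. Indeed, by the Eckart–Young theorem the $n$ squared distances sum to at least $\beta^2$.

Hence each sign pattern of the polynomials $Q_{tui}$ accounts for at most $(n-1)^{TU}$ realizable labellings.

There are $m=nTU=nrU^2\ge p$ polynomials. By (B1), they have at most $(8e\cdot4r\cdot m/p)^p=(8eU)^p$ sign patterns. The fraction of labellings that are realizable is thus at most

$$(8eU)^p(1-1/n)^{TU}\le\exp\big(p\log(8eU)-TU/n\big).$$

Now $p\le8r^3U$ and $\log(8eU)=\log(1600e)+4\log r\le9r$, while $TU/n\ge U^2/2=100r^4U$. The fraction is at most $e^{-28r^4U}<1$. ∎

### Proof of Lemma 5

Assume $D_r>0$ and put $n=r+1$. We first find a small submatrix that witnesses the width, following [14].

The infinite matrix $k$ is bounded and has rank greater than $r$. Hence the supremum $v$ of the moduli of its $r\times r$ minors is finite and positive. Choose a minor of modulus greater than $2v/3$. Interpolate each column of $k$ at the rows of this minor, using the span of its $r$ columns. By the definition of $D_r$, the error exceeds $3D_r/4$ at some entry.

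Adjoin the row and column of that entry, obtaining an $n\times n$ matrix $Z=(k(A_i,B_j,h_j))$. The interpolation error is a Schur complement, so $|\det Z|>vD_r/2$. Every cofactor has modulus at most $v$, so every entry of $Z^{-1}$ has modulus less than $2/D_r$. Therefore

$$\mathrm{sv}_n(Z)>\beta:=D_r/(2n).$$

By continuity we may perturb the $h_j$ so that they are distinct and nonzero.

Take $T,U$ as in Lemma 4 and any base point $x_0$. Set

$$x_{tu}=x_0+\delta(tU+u)e_1,\qquad y_{tj}=x_0+\delta\,tU e_1-h_j.$$

Then $x_{tu}-y_{tj}=h_j+\delta ue_1$ does not depend on $t$. For small $\delta>0$, all $T(U+n)=O(r^9)$ points are distinct, and every matrix

$$Z^u=\big(k(A_i,B_j,h_j+\delta ue_1)\big)_{ij}$$

satisfies $\mathrm{sv}_n(Z^u)\ge\beta$.

Let $\iota$ be given by Lemma 4, and prescribe $\Sigma(x_{tu})=A_{\iota(t,u)}$ and $\Sigma(y_{tj})=B_j$. Since $\mathcal A$ is convex, bump functions with disjoint supports extend these values to a smooth field. Now $\mathcal K(x_{tu},y_{tj})=Z^u_{\iota(t,u),j}$, while any $r$-channel kernel has the form $a_{tu}^\top S_{uj}b_{tj}$ on these pairs. Its error is at least $\beta/n$.

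For $D_r^0$, start from the columns with $h=0$. The perturbed $h_j$ can be arbitrarily small, so all the points can be arbitrarily close to $x_0$. ∎

### Proof of Lemma 6

Constants in this proof are independent of $r$. Put $\theta=\pi$ for a Matérn profile and $\theta=\pi/2$ otherwise, and let

$$\ell=\log\frac{1+\kappa^2}2,\qquad q=e^{-\pi\ell/(2\theta)},\qquad\omega(s)=\frac{(4s)^{d/4}}{(s+1)^{d/2}}.$$

Then $\gamma(q)$ is $\gamma_{\rm M}$ or $\gamma_{\rm SE}$, respectively. Note that $\gamma_{\rm M}<\gamma_{\rm SE}$, because $\gamma$ is decreasing.

*Upper bound.* Fix $0<\theta'<\theta$. The profile is analytic and bounded on the sector $|\arg t|\le\theta'/2$. For a general profile this follows from its definition. For $\varphi_\nu$ it follows from the asymptotics of $K_\nu$ at $0$ and $\infty$.

Write $k(sI,s'I,h)=\omega(s)F(s+1)$, where

$$F(v)=s'^{\,d/4}\Big(\frac v{v+s'-1}\Big)^{d/2}\varphi\Big(\frac{|h|}{\sqrt{v+s'-1}}\Big).$$

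If $|\arg v|\le\theta'$, then $|\arg(v+s'-1)|\le\theta'$ and $|v+s'-1|\ge|v|\sin\theta'$. Thus $|F|\le C$ on this sector, uniformly in $s'$ and $h$.

The substitution $z=(v/(1+\kappa^2))^{\pi/(2\theta')}$ maps the sector to the right half-plane. It maps $[2,1+\kappa^2]$ to $[q',1]$, where $q'=e^{-\pi\ell/(2\theta')}$. Write $f(z)=F(v)$, and take $\Phi$ from (B3) for this interval. For $z\in[q',1]$, the residue theorem gives

$$f(z)-\sum_{j=1}^r\frac{f(z_j)}{\Phi'(z_j)}\,\frac{2z\,\Phi(z)}{z^2-z_j^2}=\frac{\Phi(z)}{2\pi}\int_{\mathbb R}\frac{f(iy)}{\Phi(iy)}\,\frac{2z\,dy}{y^2+z^2}.$$

Since $|\Phi(iy)|=1$, the right side has modulus at most $C|\Phi(z)|$. The span of the $r$ functions $\omega(s)\,z\,\Phi(z)/(z^2-z_j^2)$ therefore shows that $D_r\le Ce^{-r/\gamma(q')}$. Letting $\theta'\uparrow\theta$ proves the upper bounds.

*Lower bound for the two named profiles.* Let $E$ and $\Gamma_\nu$ be independent standard exponential and Gamma$(\nu)$ variables. Put $X=\log(2E)$ for the squared exponential and $X=\log(2E\Gamma_\nu/\nu)$ for the Matérn profile. In both cases, using (2.1) for the latter,

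$$\varphi(e^{t/2})=\mathbb P(X>t).$$

The variable $X$ has exponentially decaying tails. Its characteristic function $\psi$ has modulus $|\Gamma(1+i\xi)|$ or $|\Gamma(1+i\xi)\Gamma(\nu+i\xi)|/\Gamma(\nu)$, respectively. Fix $b>2\theta$. By Stirling's formula,

$$|\psi(\xi)|^2/\xi^2\ge c\operatorname{sech}(b\xi).\tag{C.1}$$

Let $V$ have dimension at most $r$ and lie within $\delta$ of every column. Use the variable $u=\log(s+1)$, which ranges over an interval $J$ of length $\ell$. By (B4), there is a unit $f\in L^2(J)$ that annihilates both $V/\omega$ and the constants, and on which the form is at least $\Lambda_{r+2}$. Define

$$G(t)=\int_Jf(u)\,\mathbb P(X>t-u)\,du.$$

When $|h|^2=e^t$ we have $k(sI,I,h)=\omega(s)\,\mathbb P(X>t-u)$, so $|G|\le C\delta$. Since $\int f=0$, we also have $|G(t)|\le Ce^{-c|t|}$. Hence $\|G\|_2^2\le C_\eta\delta^{2-\eta}$ for each $\eta\in(0,1)$.

On the other hand, $-G'$ is the convolution of $f$ with the density of $X$. Thus $|\hat G(\xi)|=|\hat f(\xi)\psi(\xi)/\xi|$, and (C.1) gives $\|G\|_2^2\ge c\Lambda_{r+2}$. We conclude that $C_\eta D_r^{2-\eta}\ge c\Lambda_{r+2}$. Apply (B4), and then let $\eta\downarrow0$ and $b\downarrow2\theta$, to obtain

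$$\limsup_{r\to\infty}\frac{\log(1/D_r)}r\le\frac1{2\gamma\big(\operatorname{sech}\frac{\pi\ell}{4\theta}\big)}=\frac1{2\gamma\big(\frac{2\sqrt q}{1+q}\big)}=\frac1{\gamma(q)}.$$

The last equality is Landen's transformation.

*Lower bound at zero lag.* Now use $u=\log s\in[0,2\log\kappa]$. For every profile,

$$k(sI,s'I,0)=\operatorname{sech}^{d/2}\frac{u-u'}2.$$

The Fourier transform of this convolution kernel is a positive multiple of $|\Gamma(d/4+i\xi)|^2$. For each $b>\pi$ it is therefore at least $c\operatorname{sech}(b\xi)$.

Let $V$ have dimension at most $r$ and lie within $\delta$ of the zero-lag columns. Use (B4) to choose a unit $f$ that annihilates $V$. Then

$$c\Lambda_{r+1}\le\iint f(u)\overline{f(u')}\,\operatorname{sech}^{d/2}\frac{u-u'}2\,du\,du'\le C\delta.$$

Apply (B4) and let $b\downarrow\pi$. Since $\operatorname{sech}(\log\kappa)=2\kappa/(1+\kappa^2)$, we obtain $D_r^0\ge e^{-r/\gamma_0-o(r)}$. ∎

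### Proof of Lemma 7

For $\lambda\ge1$, the Bernstein ellipse of parameter $e^{1/\lambda}$ for $[0,\lambda^2n]$ lies in $\operatorname{Re}x\ge-n$. By (B2), there is a polynomial $p_\lambda$ of degree at most $\lceil2\lambda n\rceil$ with

$$|e^{-x}-p_\lambda(x)|\le4\lambda e^{-n},\qquad0\le x\le\lambda^2n.$$

We approximate the function $A\mapsto e^{-\xi^\top A\xi}$ in three ranges of $\xi$.

If $|\xi|^2\ge n$, we approximate it by zero, with error at most $e^{-n}$.

If $|\xi|^2\le n/\kappa^2$, we use $p_1(\xi^\top A\xi)$. This is a polynomial of degree at most $4n$ in $\xi$, so it is a combination of $O(n^d)$ fixed functions of $A$.

The remaining range is covered by the shells

$$\frac{\lambda^2n}{4\kappa^2}\le|\xi|^2\le\frac{\lambda^2n}{\kappa^2},\qquad\lambda=2,4,8,\dots,\quad\lambda<2\kappa.$$

On one shell, write $\xi=\sqrt t\,\theta$ with $|\theta|=1$. The Bernstein ellipse of parameter $3$ for the range of $t$ lies in $\operatorname{Re}t\ge0$. Hence Chebyshev interpolation of $e^{-t\,\theta^\top A\theta}$ in $t$, with degree $n$, has error at most $2\cdot3^{-n}$.

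At each node $t_i$, replace the exponential by $p_\lambda(t_i\theta^\top A\theta)$. This adds $O(\lambda ne^{-n})$ to the error. Polynomials of degree $O(\lambda n)$ in $\theta$, restricted to the sphere, form a space of dimension $O((\lambda n)^{d-1})$. The shell therefore uses $O(\lambda^{d-1}n^d)$ fixed functions of $A$.

Since $d\ge2$, the sum over shells is geometric. We obtain a space $V_0$ of dimension $O(\kappa^{d-1}n^d)$ within $O(\kappa ne^{-n})$ of every function $e^{-\xi^\top A\xi}$.

By (2.2), the function $|A|^{-1/4}k(A,B,h)$ is a superposition of these exponentials with total weight at most $2^{d/2}|B|^{-1/4}\le2^{d/2}$. Since $|A|^{1/4}\le\kappa^{d/2}$, the space $|A|^{1/4}V_0$ proves the lemma. ∎

### Proof of Lemma 8

Let $\tau=\sqrt{\kappa^2/2-1}$, so that $1\le\kappa/2\le\tau\le\kappa$. We use only the matrices

$$A(s,v)=s(I+\tau^2vv^\top)\in\mathcal A,\qquad s\in[1,2],\quad v\in\mathbb S^{d-1}.$$

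The sphere carries its uniform probability measure. Put $\beta_j=j+d/2$ for $0\le j<n$. Let $W$ be the span of the functions $s^{-\beta_j}Y(v)$, where $Y$ is a spherical harmonic of degree $2m$ with $\tau n\le m\le2\tau n$. There are at least $\tau n/2$ such degrees, each with at least $cm^{d-2}$ independent harmonics. Thus $\dim W\ge c\kappa^{d-1}n^d$.

For $f\in W$ of unit $L^2$ norm, define

$$G(\xi)=\iint f(s,v)\,e^{-\xi^\top A(s,v)\xi}\,ds\,dv.$$

We claim that

$$\|G\|_{L^2(\mathbb R^d)}\ge\kappa^{-(d+1)}e^{-Cn}.\tag{C.2}$$

The claim implies the lemma as follows. Let $V$ lie within $\delta$ of the zero-lag columns, with $\dim V<\dim W$. Choose a unit $f\in W$ that annihilates $|A|^{-1/4}V$. By (2.2) and $|A|,|B|\ge1$,

$$\Big|\int G(\xi)\,e^{-\xi^\top B\xi}\,d\xi\Big|\le(\pi/2)^{d/2}\delta\qquad\text{for all }B\in\mathcal A.$$

Taking $B=A(s,v)$ and integrating against $\bar f$ gives $\|G\|^2\le(\pi/2)^{d/2}\delta$.

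To prove (C.2), we estimate from both sides the radial moments

$$M_j(\theta)=\frac2{\Gamma(\beta_j)}\int_0^\infty G(t\theta)\,t^{2\beta_j-1}dt=\iint\frac{f(s,v)\,s^{-\beta_j}}{(1+\tau^2(\theta\cdot v)^2)^{\beta_j}}\,ds\,dv,\qquad|\theta|=1.$$

*Upper estimate.* Let $g(t)=\|G(t\,\cdot)\|_{L^2(\mathbb S^{d-1})}$. Since $A\succeq I$, we have $g(t)\le e^{-t^2}$, and so $g\le g^{1/2}e^{-t^2/2}$. Also $t^{2j}e^{-t^2/4}\le4^jj!$ and $\Gamma(\beta_j)\ge c\,j!$. The inequalities of Minkowski and Hölder give

$$\|M_j\|\le C4^n\int_0^\infty g(t)^{1/2}e^{-t^2/4}\,t^{d-1}dt\le C4^n\|G\|^{1/2}.\tag{C.3}$$

*Lower estimate.* Expand $f=\sum_Yp_Y(s)Y(v)$ in orthonormal harmonics. The Funk–Hecke formula gives

$$\|M_j\|^2=\sum_Y\lambda_{mj}^2\Big|\int_1^2p_Y(s)\,s^{-\beta_j}ds\Big|^2,\qquad\lambda_{mj}=\mathbb E\big[(1+\tau^2y)^{-\beta_j}J_m(y)\big],$$

where $2m$ is the degree of $Y$. Here $y=(\theta\cdot v)^2$ has the Beta$(\frac12,\frac{d-1}2)$ density $w$, and $J_m$ is the orthogonal polynomial of degree $m$ for $w$ with $J_m(1)=1$. In terms of the rising factorial $(\cdot)_m$, Rodrigues' formula reads

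$$J_m(y)\,w(y)=\frac{(-1)^m}{(\frac{d-1}2)_m}\frac{d^m}{dy^m}\big[y^m(1-y)^mw(y)\big].$$

Integrating by parts $m$ times yields

$$|\lambda_{mj}|=\frac{(\beta_j)_m}{(\frac{d-1}2)_m}\;\mathbb E\Big[\Big(\frac{\tau^2y(1-y)}{1+\tau^2y}\Big)^m(1+\tau^2y)^{-\beta_j}\Big].$$

Since $m\ge\tau n$ and $j<n$, the prefactor is at least

$$\frac{(d/2+j)_m}{(d/2)_m}=\frac{(d/2+m)_j}{(d/2)_j}\ge\Big(\frac\tau{d+1}\Big)^j.$$

The event $\frac1{4\tau}\le y\le\frac1{2\tau}$ has probability at least $c\tau^{-1/2}$. On this event,

$$1-y\ge e^{-1/\tau},\qquad\frac{\tau^2y}{1+\tau^2y}\ge e^{-4/\tau},\qquad1+\tau^2y\le2\tau.$$

Since $m\le2\tau n$, the expectation is at least $c\tau^{-1/2}e^{-10n}(2\tau)^{-j-d/2}$. The factors $\tau^{j}$ and $\tau^{-j}$ cancel, leaving

$$\lambda_{mj}^2\ge\kappa^{-(d+1)}e^{-Cn}.$$

The Gram matrix of the functions $s^{-\beta_j}$ on $[1,2]$ has least eigenvalue at least $e^{-Cn}$. To see this, substitute $z=1/s$ and expand in the orthonormal Legendre polynomials of $[\frac12,1]$, whose coefficients up to degree $n$ are at most $e^{Cn}$. Each $p_Y$ lies in the span of the $s^{-\beta_j}$, so

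$$\sum_{j<n}\Big|\int_1^2 p_Y(s)\,s^{-\beta_j}ds\Big|^2\ge e^{-Cn}\|p_Y\|^2.$$

Summing over $Y$ gives $\sum_j\|M_j\|^2\ge\kappa^{-(d+1)}e^{-Cn}$. Together with (C.3), this proves (C.2). ∎

## D Proofs of the theorems

### Proof of Theorem 9

Lemmas 3 and 5 give the implications

$$\epsilon>(r+1)^2D_r\ \Longrightarrow\ R(\epsilon)\le r,$$

$$\epsilon<\frac{D_r}{2(r+1)^2}\ \Longrightarrow\ R(\epsilon)>r,\qquad\quad\epsilon<\frac{D_r^0}{2(r+1)^2}\ \Longrightarrow\ R_\Omega(\epsilon)>r.$$

Parts (a) and (b) follow from Lemma 6, because the polynomial factors are $e^{o(r)}$.

For the upper bound in (c), apply Lemma 7 with $n=\lceil C_1(L+\log\kappa)\rceil$ and $r=\lceil C\kappa^{d-1}n^d\rceil$. If $C_1$ is large enough in terms of $d$, then $(r+1)^2D_r<\epsilon$. When $\epsilon\le1/\kappa$ we have $n=O(L)$, as required.

For the lower bound, take $r=\lceil c\kappa^{d-1}n^d\rceil-1$ in Lemma 8. For some $C_2$ depending only on $d$,

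$$\frac{D_r^0}{2(r+1)^2}>\kappa^{-C_2}e^{-C_2n}.$$

Choose $n=\lfloor L/(2C_2)\rfloor$. If $\epsilon\le\kappa^{-C}$ with $C$ large enough, then $n\ge L/(4C_2)$, $r\ge1$, and the right side is at least $\epsilon$. Hence $R_\Omega(\epsilon)\ge c\kappa^{d-1}n^d$. ∎

### Proof of Theorem 10(a)

Let $J$ be the projection of $\Omega$ to the first axis. For some $\eta>0$, the function $s=\sigma^2$ extends analytically to the complex $\eta$-neighbourhood of $J$, where it is bounded and satisfies $\operatorname{Re}s\ge\frac12$.

Fix a lag $h$. The value $\mathcal K(x,x-h)$ depends only on the first coordinate $z$ of $x$, and it equals

$$\frac{2^{d/2}s(z)^{d/4}s(z-h_1)^{d/4}}{(s(z)+s(z-h_1))^{d/2}}\;\varphi\Big(\frac{|h|}{\sqrt{s(z)+s(z-h_1)}}\Big).$$

This function is analytic on the $\eta$-neighbourhood of $J\cap(J+h_1)$. It is bounded there uniformly in $h$, since $|\varphi(t)|\le1$ when $|\arg t|\le\pi/4$. By (B2), it is within $Ce^{-cr^2}$ of a polynomial of degree less than $r^2$, with $c$ and $C$ independent of $h$.

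We now split the degree as in the method of Paterson and Stockmeyer [18]. The polynomials $z^i(z-h_1)^{rj}$ with $0\le i,j<r$ have the distinct degrees $0,\dots,r^2-1$, so they form a basis. Let $S_{ij}(h)$ be the coefficients of the approximating polynomial in this basis. With $a_i(x)=(x\cdot e_1)^i$ and $b_j(y)=(y\cdot e_1)^{rj}$, we obtain an $r$-channel kernel with error at most $Ce^{-cr^2}$. ∎

### Proof of Theorem 10(b)

After a translation, $\Omega$ contains the points $\ell z e_1$ with $|z|\le1$, for some $\ell>0$. We describe points by the coordinate $z$. Constants may depend on $\ell$, $d$, $\kappa$ and the profile.

*Points and scales.* For each integer $m\ge m_0$, put

$$r=2^m,\qquad n=2r,\qquad\delta=r^{-11},\qquad\rho=e^{-m^2},$$

and take $T,U$ as in Lemma 4. Define

$$x_{tu}=\frac1r+\delta(tU+u),\qquad y_{tj}=\delta\,tU-\frac12-\frac j{4n},\qquad s_i=1+i\rho\quad(i,j\in[n]).$$

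For $m_0$ large, we have $x_{tu}\pm\delta\in(\frac1r,\frac3{2r})$, $y_{tj}\in(-1,0)$ and $s_i\le\min(2,\kappa^2)$. The difference $h_{uj}=x_{tu}-y_{tj}$ lies in $[\frac12,1]$ and does not depend on $t$. With $\omega$ as in the proof of Lemma 6, set

$$Z^u_{ij}=k(s_iI,I,\ell h_{uj}e_1)=\omega(s_i)\,\varphi\big(\sqrt{\alpha_i\beta_j}\big),\qquad\alpha_i=\frac1{s_i+1},\quad\beta_j=\ell^2h_{uj}^2.$$

The $\alpha_i$ are separated by at least $\rho/9$, and the $\beta_j$ by at least $\ell^2/(4n)$.

*A determinant bound.* We show that $|\det Z^u|\ge\rho^{Cn^2}$. Consider any two real lists $\alpha',\beta'$ of length $n$, bounded by a constant and with gaps at least $\rho^2$. Since $\rho\le1/n$, formula (B5) gives

$$\big|\det(e^{-\alpha_i'\beta_j'})\big|\ge\rho^{Cn^2}.\tag{D.1}$$

It also shows that the sign of such a determinant depends only on the orderings of the lists. The factors $\omega(s_i)$ are bounded below, so (D.1) settles the squared exponential case.

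In the Matérn case, substituting $v=\alpha p$ in (2.1) gives

$$\varphi_\nu(\sqrt{\alpha\beta})=\frac{\alpha^\nu}{\Gamma(\nu)}\int_0^\infty e^{-\alpha p}\,e^{-\nu\beta/(2p)}\,p^{\nu-1}dp.$$

By the integral form of the Cauchy–Binet formula, $\det Z^u$ equals $\prod_i\big(\omega(s_i)\alpha_i^\nu/\Gamma(\nu)\big)$ times

$$\int_{0<p_1<\dots<p_n}\det(e^{-\alpha_ip_l})\,\det(e^{-\nu\beta_j/(2p_l)})\prod_lp_l^{\nu-1}\,dp.$$

The integrand has constant sign. We may therefore restrict to $p_l\in[1+\frac{2l-1}{2n},1+\frac ln]$, a region of volume $(2n)^{-n}$. There the lists $(p_l)$ and $(\nu/(2p_l))$ are bounded and have gaps at least $c/n\ge\rho^2$. Applying (D.1) twice proves the bound.

Since $\mathrm{sv}_1(Z^u)\le n$, we have $|\det Z^u|\le n^r\,\mathrm{sv}_{r+1}(Z^u)^r$. Hence $\mathrm{sv}_{r+1}(Z^u)\ge\rho^{Cr}$. Lemma 4 now supplies a labelling $\iota_m$ for which the maximum in (4.1) is always at least $\exp(-C2^mm^2)$.

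*The scale function.* Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\chi\le\chi(0)=1$. Indicating the dependence on $m$, define

$$\sigma^2(z)=1+\sum_{m\ge m_0}\ \sum_{t,u}\iota_m(t,u)\,\rho_m\;\chi\Big(\frac{z-x^{(m)}_{tu}}{\delta_m}\Big).$$

All the bumps have disjoint supports in $z>0$, so $1\le\sigma\le\kappa$. For each fixed $l$, the $m$-th group has $C^l$ norm $O(2^{(11l+1)m}e^{-m^2})$, which is summable in $m$. Thus $\sigma$ is $C^\infty$.

For every $m$, we have $\sigma^2(x_{tu})=s_{\iota_m(t,u)}$ and $\sigma^2(y_{tj})=1$. Every $2^m$-channel kernel therefore has error at least $\exp(-C2^mm^2)$ on $\Omega\times\Omega$. Given small $\epsilon$, take the largest $m$ with $C2^mm^2<L$. Then $R_\Omega(\Sigma,\epsilon)>2^m\ge cL/\log^2L$. ∎
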